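# A Short Proof of Optimal Anytime Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime estimator reports an approximation to an unknown mean, with an error margin, after every trial. With high probability, all of its reports must be right. Gavaldà's main theorem gives such an estimator for bounded trials and states that, for Bernoulli trials, no estimator has asymptotically smaller margins. We give a short, self-contained proof of both halves, with the exact constant. The main simplification is in the lower bound, which follows from a finite nested-interval construction and Chebyshev's inequality. It needs no Law of the Iterated Logarithm, no binomial tail estimates, and no information inequalities. It holds at every confidence level and extends to bounded trials that are not Bernoulli.

## 1 Introduction

Suppose that an algorithm observes independent copies $X_1,X_2,\ldots$ of a random variable with known range and unknown mean $\mu>0$. A *one-shot* estimator is told the desired relative error in advance and stops when it can guarantee it. Dagum *et al.* [4] gave an optimal algorithm of this kind. An *anytime* estimator never stops. After trial $t$ it announces an estimate $\hat\mu_t$ and a relative margin $\epsilon_t$, and the probability that it is ever wrong must be at most $\delta$. In statistics, its output is called a confidence sequence.

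The main theorem of Gavaldà [8] identifies the best rate at which $\epsilon_t$ can decrease. It is the rate in the Law of the Iterated Logarithm, with the same constant. That law does not by itself give the lower bound, because it concerns the sample average, while $\hat\mu_t$ may be any function of the trials.

We reprove the theorem without using any result of [8]. For the lower bound, we keep an interval of candidate means and run the estimator with the *center* of the interval as the true mean. We see on which side of the center the estimate tends to fall, and shrink the interval to a small piece at the *opposite* end. Repeating this produces many disjoint events, and under a mean in the last interval their probabilities add up to more than 1. For the upper bound, we shorten a known argument to one union bound and one quadratic inequality.

Section 2 states the theorem and compares earlier proofs. Section 3 proves a deviation bound, and Section 4 turns it into an algorithm. Section 5 proves the lower bound, and Section 6 lists two questions. The two lemmas we use are proved in the Appendix.

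## 2 Estimators and Previous Results

Let $X_1,X_2,\ldots$ be independent copies of $X\in[a,b]$, with mean $\mu$ and variance $\sigma^2$. Write

$$S_t=\sum_{i\le t}X_i,\qquad \mu_t=\frac{S_t}{t},\qquad \sigma_t^2=\frac1t\sum_{i\le t}X_i^2-\mu_t^2 .$$

Fix any $\delta\in(0,1)$.

**Definition 1** *An anytime estimator is a sequence of pairs $(\hat\mu_t,\epsilon_t)$ of measurable functions of $X_1,\ldots,X_t$. It is correct for a variable $X$ with $\mu>0$ if $\epsilon_t\to0$ almost surely and*

$$\Pr[\,\forall t:\ |\hat\mu_t-\mu|\le\epsilon_t\,\mu\,]\ge1-\delta .$$

We allow the trivial margin $\epsilon_t=\infty$; Section 4 shows how to avoid it for nonnegative trials. We say that an estimator *achieves the constant $\lambda$* on $X$ if, almost surely as $t\to\infty$,

$$\epsilon_t\le\lambda\sqrt{\frac{2\sigma^2}{\mu_t^2\,t}\Big(\ln\frac1\delta+\ln\ln t\Big)}\cdot(1+o(1)).\tag{1}$$

The $o(1)$ term may depend on $X$ and on the outcomes.

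**Theorem 2 (Main theorem)**

*(a) For every $\lambda>1$ and $a<b$ there is an estimator with $\hat\mu_t=\mu_t$ that is correct for every $X\in[a,b]$ with $\mu>0$, and achieves the constant $\lambda$ whenever $\sigma>0$. It performs a constant number of operations on reals per trial.*

*(b) Let $0<\lambda<1$ and let $J\subseteq(0,1)$ be a nonempty open interval. No estimator is correct and achieves the constant $\lambda$ on all Bernoulli variables with mean in $J$.*

*(c) In particular, for $0<\lambda<1$, no estimator that is correct for all Bernoulli variables with mean in $(0,1)$ satisfies, on all inputs and for all large $t$,*

$$\epsilon_t\le\sqrt{\frac{2\lambda}{\mu_t\,t}\Big(\ln\ln t+\ln\frac8\delta\Big)}.\tag{2}$$

Remarks:

- Part (a) is Theorem 14 of [8]. For Bernoulli trials with mean $p$ we have $\sigma^2/\mu_t^2\sim(1-p)/\mu_t$, so it also gives the guarantee of Theorem 13 there. Part (c) is Theorem 18 of [8], here for each $\delta$ separately.
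- The condition $\sigma>0$ is implicit in [8] and cannot be dropped. For $X\equiv1$, (1) would force the output $(1,0)$ at some time $t$. That output is then wrong with probability at least $p^t$ on Bernoulli trials with mean $p<1$, and $p^t>\delta$ for $p$ near 1.

The closest earlier proofs are the following.

1. In [8], the upper bound combines blocking, a maximal inequality and Bernstein's inequality. Unknown variance is handled by two preliminary estimation phases. The lower bound uses Stirling's formula, a two-point argument at a fixed time, and approximate independence of errors at distant times. The last step is given as a sketch.

2. Deviation bounds of iterated-logarithm type that hold at all times go back to Darling and Robbins [5]. Howard *et al.* [9] give a general theory. Koolen [10] gives a short proof for sub-Gaussian trials with a known parameter, using a geometric grid of martingales. Orabona [11] adapts to the variance using a continuous mixture of the products $\prod_i(1+s(X_i-\mu))$, a change-of-measure inequality, and the inversion of $x-\ln(1+x)$; see also [12].

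3. Lower bounds for arbitrary procedures begin with Farrell [7], who studies tests for the sign of a mean and relies on the Law of the Iterated Logarithm. Chen and Li [3] give a simpler proof up to a constant factor, and [1] treats general families.

4. Duchi and Haque [6] treat anytime estimation directly. They place the parameter in a Cantor set and choose its digits greedily. They bound the conditional error at each digit using Le Cam's method, the Bretagnolle–Huber inequality, and bounds on the divergence between mixtures of conditioned laws. In our normalization, their result excludes deterministic widths with $\lambda<\sqrt{(1-\delta)/8}$.

Our proof of (a) is Orabona's argument with Koolen's grid in place of the mixture. This removes the change of measure and leaves only a quadratic to invert, but we claim no new idea for it.

Our proof of (b) shares its greedy nested intervals with [6], and its summing over disjoint events with [3]. The step we have not seen in this setting is to use correctness at the center of each interval, a point outside the Cantor set. This makes conditioning and mixtures unnecessary. It also means that we change measure across only half the interval, which is what the exact constant requires.

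## 3 A Deviation Bound for All Partial Sums

### 3.1 Preliminaries

We need a special case of Ville's inequality [13].

**Lemma 3** *If $Z_1,Z_2,\ldots$ are independent, nonnegative and have mean 1, then $\Pr[\,\exists t: Z_1\cdots Z_t\ge x\,]\le1/x$ for every $x>0$.*

Fix $\gamma>1$, and put $\eta=1-1/\gamma$ and $\zeta=\sum_{k\ge1}k^{-\gamma}$. We will use

$$\ln(1+y)\ge y-\gamma y^2/2\qquad\text{for }y\ge-\eta.\tag{3}$$

Indeed, the difference of the two sides vanishes at 0, and its derivative $y\,(\gamma-1/(1+y))$ has the sign of $y$ for $y>-\eta$.

### 3.2 The Bound

**Theorem 4** *Define*

$$\ell_t=\ln\frac{2\zeta}{\delta}+\gamma\ln\big(2+\log_\gamma(t+1)\big),\qquad w_t=\gamma\,\sigma_t\sqrt{\frac{2\ell_t}{t}}+\frac{2\gamma^2(b-a)\,\ell_t}{\eta\,t}.$$

*Then $\Pr[\,\forall t\ge1:\ |\mu_t-\mu|\le w_t\,]\ge1-\delta$.*

**Proof of Theorem 4.** Rescale so that $b-a=1$. Put $Y_i=X_i-\mu\in[-1,1]$ and $s_k=\eta\gamma^{-k}$ for $k\ge1$. Apply Lemma 3 to $Z_i=1\pm s_kY_i$ with $x=2\zeta k^\gamma/\delta$. By the union bound, with probability at least $1-\delta$,

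$$\sum_{i\le t}\ln(1\pm s_kY_i)\le\ln\frac{2\zeta k^\gamma}{\delta}\qquad\text{for all }t,\text{ all }k,\text{ and both signs.}\tag{4}$$

Assume (4), fix $t$, and let $D=|\mu_t-\mu|$. Since $w_t\ge1/t$, we may assume $D\ge1/t$. Put

$$W=\sigma_t^2+D/\eta\ \ge\ \sigma_t^2+D^2=\frac1t\sum_{i\le t}Y_i^2 .$$

We have $1\le\eta W/D\le t+1$, so the integer $k=1+\lceil\log_\gamma(\eta W/D)\rceil$ satisfies

$$1\le k\le2+\log_\gamma(t+1)\qquad\text{and}\qquad\frac{D}{\gamma^2W}\le s_k\le\frac{D}{\gamma W}.$$

Use (4) with this $k$ and with the sign of $\mu_t-\mu$. By (3),

$$\frac{\ell_t}{t}\ \ge\ s_kD-\frac{\gamma s_k^2W}{2}\ \ge\ \frac{s_kD}{2}\ \ge\ \frac{D^2}{2\gamma^2W}.$$

This says that $D^2\le y^2+zD$, where $y$ and $z$ are the two summands of $w_t$. Hence $D\le y+z$. ∎ (Theorem 4)

## 4 An Anytime Estimator

The width $w_t$ can be computed from the trials alone, so Theorem 4 gives the algorithm in Figure 1.

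> **procedure** *Estimator*$(\delta,\lambda,a,b)$
> &emsp;$\gamma:=\lambda^{2/3}$;
> &emsp;**for** $t=1,2,\ldots$ **do**
> &emsp;&emsp;read $X_t$ and update $\sum_iX_i$ and $\sum_iX_i^2$;
> &emsp;&emsp;compute $\mu_t$, $\sigma_t$ and $w_t$;
> &emsp;&emsp;**if** $\mu_t>w_t$ **then** $\epsilon_t:=w_t/(\mu_t-w_t)$ **else** $\epsilon_t:=\infty$;
> &emsp;&emsp;output $(\mu_t,\epsilon_t)$;
> &emsp;**end for**

Figure 1: The anytime estimator

**Proof of Theorem 2(a).** Suppose that the event of Theorem 4 occurs. Whenever $\mu_t>w_t$, we have

$$|\mu_t-\mu|\le w_t=\epsilon_t\,(\mu_t-w_t)\le\epsilon_t\,\mu ,$$

so every output is right.

By the Strong Law of Large Numbers, almost surely $\mu_t\to\mu>0$ and $\sigma_t\to\sigma$. Also $\ell_t\sim\gamma\ln\ln t$. Thus $\epsilon_t\to0$, and if $\sigma>0$ then

$$\epsilon_t\sim\gamma^{3/2}\sqrt{\frac{2\sigma^2\ln\ln t}{\mu_t^2\,t}} .$$

Since $\gamma^{3/2}=\lambda$, this gives (1). ∎ (Theorem 2(a))

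For nonnegative trials, all margins can be made finite. Run the algorithm with $\delta/2$, and output $2t(t+1)/\delta$ in place of $\infty$. By Markov's inequality, these outputs add at most $\sum_t\delta/(2t(t+1))=\delta/2$ to the error probability.

## 5 Lower Bound for Bernoulli Variables

Let $\Pr_p$ denote probability for Bernoulli trials with mean $p$, and let $V(p)=p(1-p)$. For a closed interval $U\subset(0,1)$ of positive length, write $v=\min_{p\in U}V(p)$. We first prove a statement about a finite range of times.

**Theorem 5** *Fix $U$, numbers $\lambda,\alpha\in(0,1)$, and $d>1$. For every sufficiently large integer $N$ and all estimates $(\hat\mu_t)$, there is a $p\in U$ such that*

$$\Pr\nolimits_p\Big[\,\forall t\in[N,N^d]:\ |\hat\mu_t-p|\le\lambda\sqrt{\frac{2v\ln\ln t}{t}}\ \Big]<\alpha.\tag{5}$$

The proof uses one lemma, a standard change of measure in the style of Bahadur [2].

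**Lemma 6** *Let $c,p\in U$ with $|p-c|\le r$. If an event $B$ is determined by the first $t$ trials and $\Pr_c[B]\ge\alpha/2$, then*

$$\Pr\nolimits_p[B]\ \ge\ \frac\alpha4\,\exp\Big(-\frac{tr^2/2+r\sqrt{t/\alpha}}{v}\Big).$$

**Proof of Theorem 5.** Let $G_p$ be the event in (5), and suppose that $\Pr_p[G_p]\ge\alpha$ for all $p\in U$. Fix an integer $M$ such that $\beta=1-2/M>\sqrt\lambda$. Put

$$L=\ln\ln N,\qquad K=\Big\lfloor\frac{(d-1)\ln N}{2\ln M}\Big\rfloor,\qquad t_k=NM^{2k},\qquad r_k=\beta\sqrt{\frac{2vL}{t_k}}\qquad(0\le k\le K).$$

Then $t_k\in[N,N^d]$, $\ln\ln t_k\le L+\ln d$, and $r_{k+1}=r_k/M$. Take $N$ so large that $U$ has length at least $2r_0$ and $\lambda\sqrt{L+\ln d}<\beta^2\sqrt L$. The second condition gives

$$|\hat\mu_{t_k}-p|<\beta r_k\qquad\text{on }G_p,\text{ for all }k\le K.\tag{6}$$

We construct decreasing intervals $I_k=[c_k-r_k,\,c_k+r_k]\subseteq U$ and decreasing events $A_k$, with $A_k$ determined by the first $t_k$ trials, such that

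$$G_p\subseteq A_k\qquad\text{for every }p\in I_k.\tag{7}$$

Let $I_0$ be any subinterval of $U$ of radius $r_0$, and let $A_0$ be the sure event.

Given $I_k$ and $A_k$ with $k<K$, apply (7) at the center to get $\Pr_{c_k}[A_k]\ge\alpha$. Split $A_k$ into a *left* part, where $\hat\mu_{t_k}<c_k$, and a *right* part, where $\hat\mu_{t_k}\ge c_k$. Let $B_k$ be a part with

$$\Pr\nolimits_{c_k}[B_k]\ge\alpha/2,$$

and let $A_{k+1}$ be the other part. Let $I_{k+1}$ be the leftmost subinterval of $I_k$ of radius $r_{k+1}$ if $A_{k+1}$ is the left part, and the rightmost one otherwise.

Every $p\in I_{k+1}$ is at distance at least $r_k-2r_{k+1}=\beta r_k$ from $c_k$. By (6), on $G_p$ the estimate $\hat\mu_{t_k}$ lies strictly on the same side of $c_k$ as $p$. So (7) holds for $k+1$.

Now take any $p\in I_K$, so that $|p-c_k|\le r_k$ for all $k$. The events $B_k=A_k\setminus A_{k+1}$ are disjoint, and $t_kr_k^2=2\beta^2vL$. Lemma 6 gives

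$$1\ \ge\ \sum_{k<K}\Pr\nolimits_p[B_k]\ \ge\ K\cdot\frac\alpha4\,\exp\Big(-\beta^2L-\sqrt{\frac{2L}{\alpha v}}\Big).$$

But $K=\Theta(e^L)$ and $\beta<1$, so the right-hand side tends to infinity with $N$. This is a contradiction. ∎ (Theorem 5)

The $o(1)$ term in (1) need not be uniform in $p$. A routine use of Baire's theorem takes care of this.

**Corollary 7** *For all estimates $(\hat\mu_t)$ there is a dense set of $p\in(0,1)$ such that, $\Pr_p$-almost surely,*

$$\limsup_{t\to\infty}\frac{|\hat\mu_t-p|}{\sqrt{2V(p)\ln\ln t\,/\,t}}\ \ge\ 1.\tag{8}$$

**Proof.** For $n\ge3$, let $E_n(p)$ be the event that the ratio in (8) is at most $1-1/n$ for all $t\ge n$. Let $F_n=\{p:\Pr_p[E_n(p)]\ge1/n\}$.

The set $F_n$ is closed in $(0,1)$. Indeed, the probability that the inequality holds for $n\le t\le m$ is a finite sum of nonnegative continuous functions of $p$, each multiplied by the indicator of a closed set. It is therefore upper semicontinuous, and so is its infimum over $m$, which is $\Pr_p[E_n(p)]$.

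The set $F_n$ has empty interior. Otherwise, by continuity of $V$, it would contain an interval $U$ so short that $(1-1/n)\sqrt{V(p)}\le\lambda\sqrt v$ on $U$ for some $\lambda<1$. This contradicts Theorem 5 with $\alpha=1/n$.

Baire's theorem says that a countable union of closed subsets of $(0,1)$ with empty interior has dense complement. For $p$ outside every $F_n$, the events $E_n(p)$ have probability less than $1/n$ and increase to the event that (8) fails. So that event has probability 0. ∎ (Corollary 7)

**Proof of Theorem 2(b) and (c).** Suppose that an estimator as in (b) exists, and take $p\in J$ from Corollary 7. With probability at least $1-\delta>0$, we have $|\hat\mu_t-p|\le\epsilon_t\,p$ for all $t$. By (1) and $\mu_t\to p$, the left side of (8) is then at most $\lambda<1$ with positive probability. This contradiction proves (b).

For (c), let $J=(0,1-\sqrt\lambda)$. For $p\in J$ we have $\lambda/p<\sqrt\lambda\,V(p)/p^2$. Since $\mu_t\to p$, an estimator satisfying (2) achieves the constant $\lambda^{1/4}<1$ on all of $J$, contrary to (b). ∎ (Theorem 2)

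It is conjectured in [8] that optimality extends to essentially all bounded trials. The same proof gives one precise form of this.

**Corollary 8** *Let $P$ be the law of a nonconstant variable in $[a,b]$ with positive mean, and let $P^\theta$ have density $e^{\theta x-\psi(\theta)}$ with respect to $P$, where $\psi$ normalizes. For $0<\lambda<1$, no estimator is correct and achieves the constant $\lambda$ on $P^\theta$ for all $\theta$ in a neighborhood of 0.*

**Proof.** As in the proof of (b), it suffices to prove Corollary 7 for this family. That statement is invariant under affine maps, so assume $[a,b]=[0,1]$. Index the family by its mean $p=\psi'(\theta)$, which ranges over an open interval. Let $V(p)=\psi''(\theta)\in(0,1/4]$ be its variance, a continuous function of $p$.

The density of $t$ trials is $f_p=e^{\theta S_t-t\psi(\theta)}$. Since $d\theta/dp=1/V(p)$, it satisfies identity (9) in the Appendix. The proofs of Lemma 6, Theorem 5 and Corollary 7 now apply with integrals in place of sums. Upper semicontinuity follows from Fatou's lemma, because $f_p$ is continuous in $p$ and is bounded locally uniformly in $p$. ∎ (Corollary 8)

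## 6 Future Work

We mention two questions. First, Corollary 7 holds outside a set of means that is small in the sense of category. Is there an equally short argument for Lebesgue-almost every mean?

Second, Lemma 6 loses a term of order $\sqrt{\ln\ln t}$ in the exponent. This does not affect the leading constant, but it hides the lower-order terms of the best margin. It would be interesting to know whether the same construction can recover them for arbitrary estimates.

## Appendix: Proof of Lemmas

**Proof of Lemma 3.** Let $\Pi_t=Z_1\cdots Z_t$, and let $H_t$ be the event that $t$ is the first index with $\Pi_t\ge x$. These events are disjoint. By independence, for every $n$,

$$1=E[\Pi_n]\ \ge\ \sum_{t\le n}E[\Pi_n\mathbf 1_{H_t}]=\sum_{t\le n}E[\Pi_t\mathbf 1_{H_t}]\ \ge\ x\sum_{t\le n}\Pr[H_t].$$

Let $n\to\infty$. ∎ (Lemma 3)

**Proof of Lemma 6.** Let $B'$ be the part of $B$ where $|S_t-tc|\le\sqrt{t/\alpha}$. Since $V(c)\le1/4$, Chebyshev's inequality gives $\Pr_c[B']\ge\alpha/2-\alpha/4=\alpha/4$.

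Under mean $u$, a sequence of $t$ outcomes has probability $f_u=u^{S_t}(1-u)^{t-S_t}$, and

$$\frac{d}{du}\ln f_u=\frac{S_t-tu}{V(u)}.\tag{9}$$

On $B'$ and for $u\in U$, this is at most $\big(\sqrt{t/\alpha}+t|u-c|\big)/v$ in absolute value. Integrating from $c$ to $p$ gives

$$f_p\ \ge\ f_c\,\exp\Big(-\frac{r\sqrt{t/\alpha}+tr^2/2}{v}\Big)\qquad\text{on }B'.$$

Sum over the sequences in $B'$. ∎ (Lemma 6)
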